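\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\ep}{\varepsilon}

\title{\Large\bf On unbiased estimators for generalized Pearson distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-3em}

\begin{abstract}
\noindent
Consider $n$ independent observations from a generalized Pearson family with $k\geq2$ natural parameters or, more generally, from a smooth exponential family on an interval whose sufficient statistic has the Chebyshev property. For every polynomial in the natural parameters and every $p\geq1$, the main result gives the exact sample size needed for an unbiased estimator with finite $p$-th moment. When the density is bounded, each natural parameter is unbiasedly estimable if and only if $n\geq k+2$, and with finite variance if and only if $n\geq 2k+2$. The thresholds $4$ and $6$ known for the Gamma distribution are the case $k=2$. For $k\geq3$ the degree of a polynomial does not determine the answer: the discriminant that decides bimodality of the quartic exponential law needs $13$ observations, although each of its terms needs $18$. Closed-form estimators attaining both $k+2$ and $2k+2$ are also obtained.
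\end{abstract}

{\footnotesize\noindent {\it MSC}: Primary 62F10; Secondary 62E15, 41A05.\\
{\it Key words and phrases}: UMVUE; least sample size; Pearson family; Chebyshev system; Stein-type identity.}

\section{Introduction}

Let $Q$ be a known polynomial of degree at most $k$, positive on an open interval $I$. The densities on $I$ that satisfy
\begin{equation}\label{pearson}
(Qf)'=Gf,\qquad G(x)=\theta_1+\theta_2x+\cdots+\theta_kx^{k-1},
\end{equation}
form an exponential family with natural parameter $\theta$. For $k=2$ we obtain the normal ($Q=1$), Gamma ($Q=x$) and Beta ($Q=x(1-x)$) distributions. Larger values of $k$ give generalized Pearson distributions of the kind studied by Cobb {\it et al.}\ (1983). Examples are the generalized inverse Gaussian law ($k=3$, $Q=x^2$) and the quartic exponential, or cusp, law ($k=4$, $Q=1$).

Papadatos (2022) proved that the Gamma shape $\alpha$ has an unbiased estimator exactly when $n\geq4$, and one with finite variance exactly when $n\geq6$. For the rate one needs, in addition, $n\alpha>1$ and $n\alpha>2$, respectively. His proof reduces the problem to a scale-free statistic whose density is a known series, and he left the Beta case open. The same two numbers govern the precision $1/\sigma^2$ of a normal sample, whose uniformly minimum variance unbiased estimator (UMVUE) is $(n-3)/\sum(X_i-\overline X)^2$. We ask what $4$ and $6$ count, and what replaces them for other members of (\ref{pearson}).

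The general theory does not seem to decide this. It expresses a UMVUE through the density of the sufficient statistic, or through a series, under assumptions that ensure its existence; see Washio {\it et al.}\ (1956), Abbey and David (1970), Voinov and Nikulin (1993) and Eldar (2009). For $k\geq3$ that density is rarely available, and its smoothness is the very point at issue. Bhagwat and Marchand (2025) study existence for $1/\theta$ and related functions when $k=1$. The explicit estimators of Cobb {\it et al.}\ (1983) and Ebner {\it et al.}\ (2023) are consistent but, in general, biased.

In Section \ref{sec.2} we determine the least sample size (the degree, in the terminology of Halmos, 1946) for every polynomial $P(\theta)$ and every moment order $p\geq1$. For a bounded density and a generic $P$ of degree $d$ the condition is
\[
n-1>pdk .
\]
The reason is that the whole sample falls in some interval of length $\ep$ with probability of order $\ep^{n-1}$, and an unbiased estimator must then be of order $\ep^{-dk}$. Thus $4=k+2$ and $6=2k+2$. For a special $P$ the decisive event may instead be a cluster together with a few isolated observations, and for an unbounded density it may be a cluster at an endpoint. Theorem \ref{main} shows that there is no other obstruction. Section \ref{sec.3} gives closed-form estimators of $\theta$ and lists some thresholds (see Table 1).

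Necessity uses the classical counting of sign changes for Chebyshev systems (Karlin and Studden, 1966). Sufficiency uses a Stein-type identity (cf.\ Hudson, 1978) on the whole sample, in the manner of Malliavin's (1978) integration by parts. The sharp bound comes from choosing, locally, the $k$ observations in which to integrate by parts.

\section{Unbiased estimation of polynomials in the natural parameters}\label{sec.2}

Let $k\geq2$, $0<L\leq\pi$, and let $q,b,\tau_1,\ldots,\tau_k\in C^\infty[0,L]$, with $q>0$ in $(0,L)$. Write $g_\xi=\xi\cdot\tau$ for $\xi\in\RR^k$. Take $T$ with $T'=\tau/q$ and $h>0$ with $(qh)'=bh$. The densities $f_\theta\propto he^{\theta\cdot T}$ on $(0,L)$ satisfy
\begin{equation}\label{ode}
(qf_\theta)'=(b+g_\theta)f_\theta .
\end{equation}
The parameter ranges over the interior $\Theta$ of the natural parameter space, which is assumed nonempty. For a random sample $X_1,\ldots,X_n$, the statistic $S=\sum T(X_i)$ is complete and sufficient.

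\begin{defi}\label{def.type}
The family is of {\it Pearson type} if one of the following holds.

(a) $L<\pi$ and, for $\xi\neq0$, $g_\xi$ has at most $k-1$ zeros in $[0,L]$, counted with multiplicity.

(b) $L=\pi$, the $\tau_j$ are a basis of the forms of degree $k-1$ in $(\cos x,\sin x)$, and $q,b$ are forms of degree $k+1$.
\end{defi}

In (a) the bound on $L$ is only a normalization, and (b) serves to include distributions on the whole line. Every family (\ref{pearson}) is of Pearson type after the substitution $x\mapsto-\cot x$ and a translation. Indeed, the substitution yields (\ref{ode}) with
\[
q=\sin^{k+1}x\;Q(-\cot x),\qquad g_\theta=\sin^{k-1}x\;G(-\cot x),\qquad b=(k-1)\,q\cot x .
\]

In this section the family is always of Pearson type. In both cases a nonzero $g_\xi$ has at most $k-1$ zeros in $[0,L)$, and likewise in $(0,L]$. Hence Hermite interpolation by the $g_\xi$, with $k$ conditions in either interval, is uniquely solvable. Moreover,
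\begin{equation}\label{det}
\det\big(\tau(x_1),\ldots,\tau(x_k)\big)=W(x_1,\ldots,x_k)\prod_{i<l}\sin(x_l-x_i),
\end{equation}
where $W$ is smooth and has no zero in $[0,L]^k$. In case (a) this follows by taking divided differences, and in case (b) $W$ is constant.

An endpoint $e\in\{0,L\}$ is called {\it singular} if $q(e)=0\neq q'(e)$. Near such a point, $f_\theta(x)$ is $|x-e|^{\alpha_e(\theta)-1}$ times a smooth positive function, where
\[
\alpha_e(\theta)=\big(b(e)+g_\theta(e)\big)/q'(e)>0 .
\]
In case (b), either both endpoints are singular, with $\alpha_0=\alpha_L$, or neither is. Near a nonsingular endpoint, say $0$, the density is bounded. This is clear if $q(0)>0$. If $q(0)=q'(0)=0$, integrability and (\ref{ode}) force $b(0)+g_\theta(0)\geq0$ on $\Theta$. The inequality is strict because $\Theta$ is open and $\tau(0)\neq0$, so $f_\theta$ increases near $0$.

\begin{defi}\label{def.weights}
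Let $P$ be a nonconstant polynomial on $\RR^k$. For $y\in[0,L]$ expand it in the coordinates $c_j=g_\xi^{(j)}(y)$, $0\leq j\leq k-1$, as $P(\xi)=\sum_\nu P_\nu(y)c^\nu$; the $P_\nu$ are continuous in $y$. Put $|\nu|=\sum_j\nu_j$ and $|\nu|_s=\sum_j\min(j,s)\nu_j$, and define
\[
w_s=\max\{|\nu|+|\nu|_s:\ P_\nu\not\equiv0\},\qquad
w_{e,s}=\max\{|\nu|_s:\ P_\nu(e)\neq0\}.
\]
For $p\geq1$, let $\Theta_{n,p}$ be the set of $\theta\in\Theta$ such that, for $s=1,\ldots,k-1$,
\begin{align}
n-k+s&>p\,w_s, \label{c1}\\
(n-k+s+1)\,\alpha_e(\theta)&>p\,w_{e,s}\quad\text{at every singular endpoint } e. \label{c2}
\end{align}
An estimator $U$ is {\it unbiased near $\theta$} if $\E_{\theta'}|U|<\infty$ and $\E_{\theta'}U=P(\theta')$ for all $\theta'$ in a neighborhood of $\theta$. As in Papadatos (2022), an unbiased function of $S$ is called a UMVUE whether or not its variance is finite.
\end{defi}

Both $w_s$ and $w_{e,s}$ are weighted degrees, in which $c_j$ has weight
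\[
\omega_j=\kappa+\min(j,s),
\]
with $\kappa=1$ and $\kappa=0$, respectively. Such a degree is unchanged by a translation of $\xi$. It is also unchanged if $c_0,\ldots,c_{s-1}$ undergo an invertible lower triangular transformation and are completed to a coordinate system in any way. In particular, for (\ref{pearson}) we may use the Taylor coefficients of $G$ at any finite point. Notice that
\begin{equation}\label{w1}
w_1=2\deg P .
\end{equation}
Indeed, the leading form of $P$ is not divisible by all the pairwise nonproportional forms $\xi\cdot\tau(y)$, $0<y<L$, so for some $y$ it contains a monomial free of $c_0$.

We begin with necessity, and treat (\ref{c1}) and (\ref{c2}) together. Fix $s$, put $m=k-1-s$, and suppose that $N:=n-m\geq2$. Either let $y\in(0,L)$ and $\kappa=1$, or let $y=0$ be singular and $\kappa=0$. Let $z_1,\ldots,z_m\in(0,L)\setminus\{y\}$ be distinct. Near $y$, the function $\sigma(x)=(x-y)^{1-\kappa}T'(x)$ is a smooth positive multiple of $\tau$, and for a constant vector $T_0$,
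\begin{equation}\label{taylor}
T(y+u)=T_0+\sum_{j=0}^s\sigma^{(j)}(y)\Phi_j(u)+O(|u|^{s+\kappa+1}),\qquad
\Phi_j(u)=\frac{u^{j+\kappa}}{(j+\kappa)\,j!}.
\end{equation}
When $\kappa=0$ it is understood that $u>0$ and $\Phi_0(u)=\log u$. By Hermite interpolation,
\begin{equation}\label{basis}
\sigma(y),\ldots,\sigma^{(s)}(y),\ T'(z_1),\ldots,T'(z_m)
\end{equation}
is a basis of $\RR^k$, which we index by $0,\ldots,k-1$. Set
\[
S_\ep=NT_0+\sum_lT(z_l)+(1-\kappa)N\sigma(y)\log\ep ,
\]
and denote the $j$-th coordinate of $S(x)-S_\ep$ in this basis by $\ep^{\omega_j}t^\ep_j(x)$. Finally, let
\[
B_{K,\ep}=\big\{x\in(0,L)^n:\ |x_i-y|\leq K\ep\ \ (i\leq N),\quad |x_{N+l}-z_l|\leq K\ep^{\kappa+s}\ \ (l\leq m)\big\}.
\]
The next lemma says that a sample of this shape can be recognized from $S$ alone.

\begin{lem}\label{lem.local}
For every $C$ there is a $K$ such that, for all small $\ep$, the inequality $|t^\ep(x)|\leq C$ implies that a permutation of $x$ belongs to $B_{K,\ep}$.
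\end{lem}

\begin{proof}
Let $x^0=(y,\ldots,y,z_1,\ldots,z_m)$ and $\Delta(t)=\#\{i:x_i\leq t\}-\#\{i:x_i^0\leq t\}$. This step function vanishes outside $[0,L)$. It can decrease only at $y$, and by one unit at each $z_l$.

Suppose that $\Delta$ has strictly alternating signs at $J$ points of $(0,L)$. To a positive value assign the next jump from $\geq1$ to $\leq0$. To a negative value assign the latest jump from $\geq0$ to $\leq-1$. Values of equal sign receive different jumps, and a jump used twice has size at least $2$, so it occurs at $y$. If $y=0$, no positive value is assigned to $y$. Hence $J\leq m+1+\kappa$, and $\Delta$ has at most $m+\kappa\leq k-2+\kappa$ sign changes in $(0,L)$.

Prescribe a simple zero at each sign change, and put the remaining ones, out of $k-1$ zeros, at $0$. This gives a unit vector $\xi$ with $g_\xi\Delta\geq0$ on $(0,L)$, and with $g_\xi(0)=0$ if $\kappa=0$. Therefore
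\[
\int_0^L\frac{|g_\xi\Delta|}{q}\ud t=\Big|\sum_i\int_{x_i^0}^{x_i}\frac{g_\xi}{q}\ud t\Big|=|\xi\cdot(S(x)-S_\ep)|=O(\ep),
\]
uniformly in $x$. If the ordered versions of $x$ and $x^0$ differ by $\delta$ in some coordinate, then $|\Delta|\geq1$ on an interval of length $\delta$. By compactness, the left-hand side then exceeds a positive constant depending only on $\delta$. Thus, after a permutation, $x\to x^0$ uniformly as $\ep\to0$.

Now write $x_i=y+u_i$ and $x_{N+l}=z_l+\zeta_l$, and put $\rho=|u|^{s+\kappa+1}+|\zeta|^2$. From (\ref{taylor}),
\[
\ep^{1+\kappa}t_1^\ep=\sum_i\Phi_1(u_i)+O(\rho),\qquad \ep^{\kappa+s}t^\ep_{s+l}=\zeta_l+O(\rho).
\]
Since $\sum\Phi_1(u_i)$ is comparable to $|u|^{1+\kappa}$ and $\rho=o(|u|^{1+\kappa}+|\zeta|)$, we get $|u|=O(\ep)$. The second relation then gives $|\zeta|=O(\ep^{\kappa+s})$.
\end{proof}

\begin{prop}\label{prop.nec}
If $U$ is unbiased near $\theta$ and $\E_\theta|U|^p<\infty$, then $\theta\in\Theta_{n,p}$.
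\end{prop}

\begin{proof}
Let $(\alpha,w)=(1,w_s)$ if $\kappa=1$, and $(\alpha,w)=(\alpha_0(\theta),w_{0,s})$ if $\kappa=0$; the endpoint $L$ is treated by reflection. Both (\ref{c1}) and (\ref{c2}) read
\begin{equation}\label{goal}
N\alpha-\kappa>pw .
\end{equation}
It suffices to prove this for $N\geq2$. For if $N<2$, we could append unused observations until $N=2$, and then (\ref{goal}) with $\kappa=1$ would be false. We may also assume that $U$ is symmetric.

Unbiasedness gives $\E_\theta Ue^{\xi\cdot S}=P(\theta+\xi)\E_\theta e^{\xi\cdot S}$ for small real $\xi$. By analytic continuation to imaginary $\xi$ and Fourier inversion,
\begin{equation}\label{weak}
\E_\theta\, U\psi(S)=\E_\theta\big(P(\theta+\partial)\psi\big)(S),\qquad\psi\in C_c^\infty(\RR^k).
\end{equation}
Express $P(\theta+\xi)$ in terms of the inner products of $\xi$ with the vectors (\ref{basis}). Its weighted degree is at most $w$. Let $P^0$ be its part of weight $w$, and let $R$ be obtained from $P^0$ by setting the last $m$ variables equal to zero.

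We first show that $R\neq0$ for a nonempty open set of $(y,z)$. (When $\kappa=0$, only $z$ varies.) Choose $y$ at which the weighted degree is $w$. Use for the moment the coordinates $c_j(\xi)=\xi\cdot\sigma^{(j)}(y)$, $0\leq j<k$, and let $P^*\neq0$ be the part of weight $w$ in these coordinates. Within the subspace $c_0=\cdots=c_{s-1}=0$, the nonzero $\xi$ for which $g_\xi$ has $m$ simple zeros in $(0,L)\setminus\{y\}$ form a nonempty open set. So we can choose such a $\xi^*$, with zeros $z_1,\ldots,z_m$, and numbers $c_j^*$, for which
\[
P^*\big(c_0^*,\ldots,c_{s-1}^*,c_s(\xi^*),\ldots,c_{k-1}(\xi^*)\big)\neq0 .
\]
On $F=\{\xi:g_\xi(z_l)=0\text{ for all }l\}$ the forms $c_0,\ldots,c_s$ are coordinates; let $\xi_0,\ldots,\xi_s$ be the dual basis. The curve $\xi(t)=\sum_{j<s}c_j^*t^{\omega_j}\xi_j+t^{\omega_s}\xi^*$ lies in $F$, and $t^{-w}P(\theta+\xi(t))$ tends to the displayed number as $t\to\infty$. Hence $R\neq0$ at $(y,z)$ and, by continuity, nearby.

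Fix such a point $(y,z)$, and put $\Phi=(\Phi_0,\ldots,\Phi_s)$. There is a $\varphi_1\in C_c^\infty(\RR^{s+1})$ with
\[
\Lambda:=\int\big(R(\partial)\varphi_1\big)\Big(\sum_{i=1}^N\Phi(u_i)\Big)\prod_{i=1}^N|u_i|^{\alpha-1}\ud u\neq0 .
\]
Otherwise, by truncation and dominated convergence, the integral would also vanish for $\varphi_1(t)=e^{c\cdot t}$ whenever $\operatorname{Re}c=(0,-1,0,\ldots,0)$. Its value is then $R(c)\big(\int e^{c\cdot\Phi(u)}|u|^{\alpha-1}\ud u\big)^N$. The second factor is nonzero for small $\operatorname{Im}c$, so $R$ would be zero.

Let $\varphi=\varphi_1\otimes\varphi_2$, where $\varphi_2\in C_c^\infty(\RR^m)$ has integral $1$, and apply (\ref{weak}) to $\psi(S)=\varphi(t^\ep)$. The integrand on the right is $\ep^{-w}\{(P^0(\partial)\varphi)(t^\ep)+O(\ep)\}$. By Lemma \ref{lem.local} it vanishes outside the $n!/N!$ disjoint permuted copies of $B_{K,\ep}$, if $K$ is large and $\ep$ is small. On $B_{K,\ep}$ substitute $x_i=y+\ep u_i$ and $x_{N+l}=z_l+\ep^{\kappa+s}\zeta_l$. Then $t^\ep\to(\sum\Phi(u_i),\zeta)$ by (\ref{taylor}), and the probability element is asymptotic to a positive multiple of
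\[
\ep^{\gamma}\prod|u_i|^{\alpha-1}\ud u\ud\zeta,\qquad \gamma=N\alpha+m(\kappa+s).
\]
Consequently, $\ep^{w-\gamma}\E_\theta\, U\varphi(t^\ep)$ tends to a positive multiple of $\Lambda$. Since $B_{K,\ep}$ has probability $O(\ep^\gamma)$, H\"older's inequality gives
\begin{equation}\label{lower}
\liminf_{\ep\to0}\ \ep^{pw-\gamma}\,\E_\theta\big[|U|^p;B_{K,\ep}\big]>0 .
\end{equation}

Let $\ep\to0$ along a sequence. For some integer $K$, (\ref{lower}) holds on a set of $(y,z)$ of positive Lebesgue measure, and we integrate over this set. (If $\kappa=m=0$, no integration is needed.) A given sample lies in $B_{K,\ep}$ for a set of $(y,z)$ of measure $O(\ep^{\kappa+m(\kappa+s)})$, and only if $|X_1-X_2|\leq2K\ep$. By Fatou's lemma and Tonelli's theorem,
\[
\ep^{N\alpha-\kappa-pw}=O\Big(\E_\theta\big[|U|^p;\,|X_1-X_2|\leq2K\ep\big]\Big).
\]
The right-hand side tends to $0$, which proves (\ref{goal}).
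\end{proof}

We turn to the construction of estimators. Let $A\subset\{1,\ldots,n\}$ have $k$ elements, and let $\Omega\subset(0,L)^k$ be the set where the coordinates of $x_A=(x_i)_{i\in A}$ are distinct. For $v\in\RR^k$ define $\ell_i^v$ on $\Omega$ by $\sum_{i\in A}\ell_i^v\,\tau(x_i)=v$, and set
\[
D_v^A\psi=-\sum_{i\in A}\big(q(x_i)\partial_i+b(x_i)\big)(\ell_i^v\psi).
\]

\begin{lem}\label{lem.stein}
The operators $D_v^A$ commute, so that $\xi\cdot v\mapsto D^A_v$ extends to an algebra homomorphism $P\mapsto P(D^A)$. For $\psi\in C_c^\infty(\Omega)$ and $\theta\in\Theta$ we have $\E_\theta P(D^A)\psi=P(\theta)\,\E_\theta\psi$.
\end{lem}

\begin{proof}
With respect to $\prod_{i\in A}h(x_i)\ud x_i$, the formal adjoint of $D_v^A$ is $\sum_iq(x_i)\ell_i^v\partial_i$. By (\ref{det}), $\sum_{i\in A}T(x_i)$ gives local coordinates on $\Omega$, and in them this is the constant vector field $v$. Hence the operators commute. By (\ref{ode}) and integration by parts, $\E_\theta D_v^A\psi=\E_\theta\,\psi\sum_i\ell_i^vg_\theta(X_i)=(\theta\cdot v)\E_\theta\psi$. Iteration gives the assertion.
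\end{proof}

Below, $\lesssim$ and $\asymp$ denote inequality and equality up to constant factors.

\begin{lem}\label{lem.dyadic}
Suppose that, for each $j$, a monomial in $t_0,\ldots,t_J$ becomes a positive power of $t$ when $t_0=\cdots=t_j=t$ and the other variables equal $1$. Then its sum over the integer powers of $2$ satisfying $t_0\lesssim\cdots\lesssim t_J\lesssim1$ is finite.
\end{lem}

\begin{proof}
In the variables $t_0/t_1,\ldots,t_{J-1}/t_J,t_J$ it is a product of convergent geometric series.
\end{proof}

\begin{prop}\label{prop.suf}
If $\theta\in\Theta_{n,p}$, there is an estimator $U$, unbiased near $\theta$, with $\E_\theta|U|^p<\infty$.
\end{prop}

\begin{proof}
At each singular endpoint choose $0<a_e<\alpha_e(\theta)$ so that (\ref{c2}) holds with $a_e$ in place of $\alpha_e(\theta)$. In case (b) take $a_0=a_L$. Let $f_*$ be the density proportional to $\prod_e|x-e|^{a_e-1}$, and $F_*$ its distribution function. Then $f_{\theta'}\lesssim f_*$ for each $\theta'$ near $\theta$. Let $r(x)$ be the distance from $x$ to the nearest singular endpoint, with $r\equiv1$ if there is none, and let $\delta(x)=\min(x,L-x)$.

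\smallskip
{\it The estimator.} Let $Z\subset\RR^n$ be the set of points whose coordinates take at most $k-1$ values other than $0$ and $1$. It is closed, and it is null because $n>k$. Let $\ep(u)$ be the distance from $u$ to $Z$ in the maximum norm. Whitney's construction (Stein, 1970, Ch.\ VI, \S1, with the cubes subdivided) gives a smooth partition of unity $(\pi_\iota)$ on $\RR^n\setminus Z$ with the following properties: the supports have bounded overlap, $|\partial^\gamma\pi_\iota|\leq C_\gamma\,\ep^{-|\gamma|}$, and each support has diameter at most $\ep(u)/10$ for each of its points $u$.

For each support that meets $(0,1)^n$, take a point $u$ of the intersection. Starting from $\{0,1\}$, adjoin $k$ times a coordinate $u_i$ that is farthest from the points already present (the farthest-point rule; cf.\ Gonzalez, 1985). Let $A=A(\iota)$ be the set of chosen indices, and $\ep'$ the distance at the last step. The $k+2$ points are $\ep'$-separated, and every coordinate is within $\ep'$ of the first $k+1$ of them. Hence $\ep'/2\leq\ep(u)\leq\ep'$. It follows that, at every $u\in(0,1)^n$ in the support of $\pi_\iota$,
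\begin{equation}\label{net}
\begin{array}{l}
\text{the points $0$, $1$, $u_i$ ($i\in A$) are $\ep(u)/2$-separated, and}\\
\text{every other coordinate is within $3\ep(u)$ of one of them.}
\end{array}
\end{equation}
Define
\[
\psi_\iota(x)=\pi_\iota\big(F_*(x_1),\ldots,F_*(x_n)\big),\qquad U_\iota=P(D^{A(\iota)})\psi_\iota,\qquad U=\sum_\iota U_\iota .
\]
Lemma \ref{lem.stein}, applied with the observations outside $A(\iota)$ held fixed, gives $\E_{\theta'}U_\iota=P(\theta')\E_{\theta'}\psi_\iota$. Also, $\sum\psi_\iota=1$ a.e.\ and $\sum|U_\iota|\lesssim\max|U_\iota|$. Thus it suffices to show that
\begin{equation}\label{toshow}
\int\max_\iota|U_\iota(x)|^p\prod_{i=1}^nf_*(x_i)\ud x<\infty .
\end{equation}

\smallskip
{\it A pointwise bound.} Fix $\iota$ and a point $x$ in the support of $\psi_\iota$. Let $\ep$ be the corresponding value of $\ep(u)$, and put $\eta_i=\ep/f_*(x_i)$ for $i\in A$. Then
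\begin{equation}\label{eta}
\eta_i\lesssim\delta(x_i)\lesssim r(x_i),\qquad \eta_i\lesssim|\sin(x_i-x_l)|\quad(l\in A,\ l\neq i).
\end{equation}
The first bound follows from (\ref{net}) and $\min(F_*,1-F_*)\asymp\delta f_*$. Since $f_*\asymp f_*(x_i)$ within distance $\delta(x_i)/2$ of $x_i$, (\ref{net}) also gives $|x_i-x_l|\gtrsim\eta_i$. Together with $\pi-|x_i-x_l|\geq\delta(x_i)$, this is the last bound.

Put $M_i=r(x_i)/\eta_i$ and $\Pi_i=\prod_{l\in A\setminus\{i\}}|\sin(x_i-x_l)|$. Choose $i^*\in A$ that maximizes $M_i/\Pi_i$. Write $y=x_{i^*}$, $\eta=\eta_{i^*}$, $r=r(y)$, and let $d_1\leq\cdots\leq d_{k-1}$ be the factors of $\Pi_{i^*}$. These numbers are treated as constants in the differentiations below.

Say that a function has {\it size} $H$ if, at the point $x$, each of its derivatives $\partial^\gamma$ in $x_A$, including $\gamma=0$, is bounded by $C_\gamma H\prod_i\eta_i^{-\gamma_i}$, with $C_\gamma$ independent of $x$ and $\iota$. Sizes multiply under products. Since $|F_*^{(j)}(x_i)|\lesssim f_*(x_i)\delta(x_i)^{1-j}\lesssim\ep\eta_i^{-j}$ for $j\geq1$, the function $\psi_\iota$ has size $1$. By (\ref{eta}), $q(x_i)$ has size $r(x_i)$ and $M_i\gtrsim1$. Hence $q(x_i)\partial_i+b(x_i)$ multiplies sizes by $M_i$.

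Let $v_j=\tau^{(j)}(y)$. By Cramer's rule and (\ref{det}), $\ell_i^{v_j}$ is the $j$-th derivative at $t=y$ of
\[
W_i(t,x_A)\prod_{l\in A\setminus\{i\}}\frac{\sin(t-x_l)}{\sin(x_i-x_l)},
\]
where $W_i$ is smooth on $[0,L]^{k+1}$. By (\ref{eta}), the reciprocal of the denominator has size $1/\Pi_i$. The factor $\sin(y-x_l)$ has size $|\sin(y-x_l)|$ if $l\neq i^*$, and size $\eta\lesssim d_1$ if $l=i^*$. In each term of Leibniz's formula, at least $k-1-j$ of these factors are not differentiated in $t$. Hence $\ell_i^{v_j}$ has size $d_{j+1}\cdots d_{k-1}/\Pi_i$. By the choice of $i^*$, the operator $D^A_{v_j}$ therefore multiplies sizes by $r/(\eta d_1\cdots d_j)$. Since $P(D^A)=\sum_\nu P_\nu(y)\prod_j(D^A_{v_j})^{\nu_j}$, we obtain
\begin{equation}\label{point}
|U_\iota(x)|\lesssim\sum_\nu|P_\nu(y)|\prod_{j=0}^{k-1}\Big(\frac{r}{\eta\, d_1\cdots d_j}\Big)^{\nu_j}.
\end{equation}

Let $e$ be the singular endpoint nearest to $y$, and put $a=a_e$. We claim that
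\begin{equation}\label{coef}
|P_\nu(y)|\lesssim r^{\beta_\nu},\qquad \beta_\nu=\max\Big\{0,\ \max_{1\leq s<k}\big(|\nu|_s-w_{e,s}\big)\Big\}.
\end{equation}
We may assume $r\leq1$. Consider the box of those $\xi$ with $|g_\xi^{(j)}(y)|\leq r^{-\min(j,s)}$ for all $j<k$. There $|\xi|\lesssim r^{-s}$, and Taylor's formula gives
\[
|g_\xi^{(j)}(e)|\lesssim\sum_{l=j}^{k-1}r^{l-j-\min(l,s)}+r^{k-j-s}\lesssim r^{-\min(j,s)} .
\]
So $|P|\lesssim r^{-w_{e,s}}$ on the box. Rescaling the box to the unit cube, where the coefficients of a polynomial are controlled by its supremum, we get $|P_\nu(y)|r^{-|\nu|_s}\lesssim r^{-w_{e,s}}$. This proves (\ref{coef}). If there is no singular endpoint, we put $a=1$ and $\beta_\nu=0$.

\smallskip
{\it Integration.} There are finitely many choices for $A$, $i^*$, $e$ and the ordering of the factors of $\Pi_{i^*}$. Fix them, and fix $\eta,r,d_1,\ldots,d_{k-1}$ up to factors of $2$. Then $\ep\asymp\eta r^{a-1}$, and $y$ ranges over a set of $f_*$-probability $O(r^a)$.

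Given $y$, the set $\{t:|\sin(t-y)|\leq d\}$ has $f_*$-probability $O(d\max(d,r)^{a-1})$. Indeed, if $d/r$ is small, then $f_*\asymp r^{a-1}$ on this set. Otherwise the set lies within $O(d)$ of $e$ modulo $\pi$, and has probability $O(d^a)$; here we use $a_0=a_L$ in case (b). The bound is obvious when there is no singular endpoint. Finally, given $x_A$, each of the other $n-k$ coordinates lies in a set of probability $O(\ep)$, by (\ref{net}).

By (\ref{point}) and (\ref{coef}), the integral (\ref{toshow}) is thus bounded by finitely many dyadic sums of
\begin{equation}\label{monomial}
(\eta r^{a-1})^{n-k}\,r^a\prod_{l=1}^{k-1}d_l\max(d_l,r)^{a-1}\cdot
\bigg\{r^{\beta_\nu}\prod_{j=0}^{k-1}\Big(\frac{r}{\eta\, d_1\cdots d_j}\Big)^{\nu_j}\bigg\}^p ,
\end{equation}
where $P_\nu\not\equiv0$, $\eta\lesssim d_1\leq\cdots\leq d_{k-1}\leq1$ and $\eta\lesssim r\lesssim1$. Once the position of $r$ among the $d_l$ is fixed, (\ref{monomial}) is a monomial, and we apply Lemma \ref{lem.dyadic}. Put $\eta=d_1=\cdots=d_s=t$, where $0\leq s<k$, put the other $d_l$ equal to $1$, and let $r$ be $1$ or $t$. (The value $r=t$ arises only if there is a singular endpoint.) The exponent of $t$ is
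\[
\begin{array}{ll}
n-k+s-p\,(|\nu|+|\nu|_s)&\text{if } r=1,\\[.4ex]
a\,(n-k+s+1)-p\,(|\nu|_s-\beta_\nu)&\text{if } r=t .
\end{array}
\]
For $s\geq1$ these are positive by (\ref{c1}) and the choice of $a_e$. For $s=0$ the second is clearly positive. So is the first, because (\ref{c1}) and (\ref{w1}) give $n-k>2p\deg P-1\geq p\deg P$. This proves (\ref{toshow}).
\end{proof}

The two propositions combine into our main result.

\begin{theo}\label{main}
Consider a sample of size $n$ from a $k$-parameter family of Pearson type. Let $P$ be a nonconstant polynomial, $p\geq1$ and $\theta\in\Theta$. There is an estimator of $P$ that is unbiased near $\theta$ and has a finite $p$-th moment at $\theta$ if and only if (\ref{c1}) and (\ref{c2}) hold for $s=1,\ldots,k-1$.

Moreover, if $\Theta_{n,1}\neq\emptyset$, a single function $u(S)$, the UMVUE, is unbiased on all of $\Theta_{n,1}$. For $\theta$ in this set, $\E_\theta|u(S)|^p<\infty$ if and only if $\theta\in\Theta_{n,p}$.
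\end{theo}

\begin{proof}
The first assertion is Propositions \ref{prop.nec} and \ref{prop.suf}. Conditioning the estimator of Proposition \ref{prop.suf} on $S$ gives a function of $S$ that is unbiased on a ball around $\theta$, and that has a finite $p$-th moment by Jensen's inequality. The statistic $S$ is complete on every open subset of $\Theta$, so the functions belonging to intersecting balls agree a.s. Since each $\alpha_e$ is affine, $\Theta_{n,1}$ is open and convex. Hence all these functions agree.
\end{proof}

\begin{cor}\label{cor}
Let $P$ have degree $d$. Suppose that its leading form is nonzero at some $\xi$ for which $g_\xi$ has a zero of order $k-1$ in $(0,L)$. This holds whenever the leading form is a product of linear forms. If $f_\theta$ is bounded, then
\[
\theta\in\Theta_{n,p}\quad\text{if and only if}\quad n>pdk+1 .
\]
In particular, a nonconstant linear function of the natural parameter is then unbiasedly estimable near $\theta$ if and only if $n\geq k+2$, and with finite variance if and only if $n\geq2k+2$.
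\end{cor}

\begin{proof}
The hypothesis says that $c_{k-1}^d$ occurs in $P$ for some $y$, so $w_s=d(s+1)$. As $pd\geq1$, the strongest of the inequalities (\ref{c1}) is the one with $s=k-1$. Boundedness gives $\alpha_e(\theta)\geq1$, and $w_{e,s}\leq w_s$, so (\ref{c2}) follows from (\ref{c1}).

For the claim about products, define $\xi(y)$ by $\xi(y)\cdot\tau^{(j)}(y)=0$ for $j<k-1$ and $\xi(y)\cdot\tau^{(k-1)}(y)=1$. Differentiation shows that $\xi^{(i)}\cdot\tau^{(j)}$ is $0$ for $i+j<k-1$ and $\pm1$ for $i+j=k-1$. Thus $\xi,\ldots,\xi^{(k-1)}$ are linearly independent at every $y$. Hence each nonzero linear form is nonzero at $\xi(y)$ for an open dense set of $y$, and so is a product of such forms.
\end{proof}

\begin{rem}
(A consequence for power sums.) Take $Q=1$, $I=(0,1)$ and $\theta=0$ in (\ref{pearson}), so that the $X_i$ are uniform and $S_j=\sum_iX_i^j/j$. Let $\varrho$ be the density of $S$, where $n\geq k$. By (\ref{weak}), a UMVUE $u_j(S)$ of $\theta_j$ satisfies $\partial_j\varrho=-u_j\varrho$ weakly. Conversely, if $\varrho\in W^{1,1}(\RR^k)$, then $-\partial_j\varrho/\varrho$ is unbiased for $\theta_j$. Hence the joint density of the first $k\geq2$ power sums of $n$ uniform variables lies in $W^{1,1}$ exactly when $n\geq k+2$, and has finite Fisher information exactly when $n\geq2k+2$.
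\end{rem}

\section{Closed form estimators for generalized Pearson distributions}\label{sec.3}

We now return to (\ref{pearson}) on its original scale, where the partition of unity can be replaced by explicit weights. For a set $A$ of $k$ indices, let $V_A$ be the product of the $k-1$ gaps between consecutive ordered values of $X_i$, $i\in A$. Define
\begin{equation}\label{closed}
a_i(t)=\frac{1}{\sum_AV_A^2}\sum_{A\ni i}V_A^2\prod_{l\in A\setminus\{i\}}\frac{t-X_l}{X_i-X_l},\qquad
\widehat G(t)=-\sum_{i=1}^nQ(X_i)\frac{\partial a_i(t)}{\partial X_i}.
\end{equation}
The coefficients of the polynomial $\widehat G$ are the proposed estimators $\widehat\theta_1,\ldots,\widehat\theta_k$. With Vandermonde determinants in place of the $V_A$, the $a_i$ would be the weights of polynomial least squares, by a classical formula of Jacobi. The products of gaps are used because they favor well separated observations.

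\begin{theo}\label{theo.closed}
Suppose that $Q$ vanishes at the finite endpoints of $I$, and that $(1+|x|)^Kf(x)$ is bounded for every $K$. If $p\geq1$ and $n>pk+1$, then $\E|\widehat\theta_j|^p<\infty$ and $\E\widehat\theta_j=\theta_j$ for all $j$. Thus these estimators attain both bounds of Corollary \ref{cor}.
\end{theo}

\begin{proof}
It suffices to consider $\widehat G(t)$ for fixed $t$. We work on $\max|x_i|\leq R$ and allow constants to grow polynomially in $R$, which the decay of $f$ permits.

Let $\delta_1\geq\cdots\geq\delta_{n-1}$ be the spacings of the whole sample, in decreasing order. Cut the sample at the $k-1$ largest spacings and take one point from each piece. This shows that $V:=\max_AV_A\geq\delta_1\cdots\delta_{k-1}$. Every gap of a set $A$ contains a spacing of at least $1/n$ of its length, so the $j$-th largest gap is at most $n\delta_j$. Hence, if $s_A$ is the smallest gap of $A$, then $V_A/s_A\lesssim\delta_1\cdots\delta_{k-2}$.

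Since $\prod_{l\in A\setminus\{i\}}|x_i-x_l|\geq V_A$, the Lagrange product in (\ref{closed}) is $O(1/V_A)$, and its derivative in $x_i$ is $O(1/(V_As_A))$. Also $|\partial_iV_A|\lesssim V_A/s_A$. Therefore
\[
|a_i|+|\partial_ia_i|\lesssim V^{-2}\max_A\frac{V_A}{s_A}\lesssim\frac{1}{\delta_1\cdots\delta_{k-2}\,\delta_{k-1}^2}.
\]
The samples with given dyadic values of $\delta_1,\ldots,\delta_{k-1}$ have Lebesgue measure $O(\delta_1\cdots\delta_{k-1}\cdot\delta_{k-1}^{n-k})$. For the $p$-th moment, the exponents in Lemma \ref{lem.dyadic} are $n-k+s-p(s+1)$, $1\leq s<k$. They are all positive when $n>pk+1$, and this proves the moment bound.

Now fix distinct values of the observations other than $X_i$. As $n-1\geq k$, the sum $\sum_AV_A^2$ is bounded away from zero. The function $x_i\mapsto a_i$ is piecewise rational, and it is continuous because $V_A^2$ cancels the poles of the Lagrange product. So we may integrate by parts in (\ref{pearson}), and the boundary terms $Qfa_i$ vanish. By Fubini's theorem and Lagrange's interpolation formula,
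\[
\E\,\widehat G(t)=\E\sum_{i=1}^na_i(t)G(X_i)=G(t). \qedhere
\]
\end{proof}

Table 1 lists some thresholds given by Theorem \ref{main}. Its first two rows are the results of Papadatos (2022). The only singular endpoints are $0$ in the first three families and $1$ in the second. All sample sizes follow from $w_s=d(s+1)$, except in two rows, which we now compute. Let $c_j$ denote the Taylor coefficients of $G$ at $y$.

For the generalized inverse Gaussian law, $G(x)=\mu+(\alpha+1)x-\lambda x^2$. The polynomial $\alpha^2+4\lambda\mu$ differs from the discriminant $c_1^2-4c_0c_2$ by an affine function. Hence $w_1=w_2=4$, and the condition is $n>4p+2$.

For the quartic exponential law, the density is bimodal exactly when the cubic $G$ has positive discriminant; see Cobb {\it et al.}\ (1983) and Vo\v{r}\'{\i}\v{s}ek (2018) for inference based on this criterion. At every $y$,
\[
\operatorname{disc}G=c_1^2c_2^2-4c_1^3c_3-4c_0c_2^3+18c_0c_1c_2c_3-27c_0^2c_3^2 .
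\]
Hence $(w_1,w_2,w_3)=(8,10,10)$, and the condition is $n>10p+2$. It comes from $s=2$, that is, from samples made of one cluster and one isolated observation.

\begin{center}
{\bf Table 1.}\\
Least $n$ for an unbiased estimator ($p=1$) and for one with finite variance ($p=2$),\\
subject to the endpoint condition (\ref{c2}).

\medskip
{\small
\begin{tabular}{|l|c|l|c|c|l|}
\hline
Density proportional to & $k$ & $P$ & $p=1$ & $p=2$ & Condition (\ref{c2})\\
\hline
$x^{\alpha-1}e^{-\lambda x}$ & 2 & $\alpha$ & 4 & 6 & none\\
 & & $\lambda$ & 4 & 6 & $n\alpha>p$\\
\hline
$x^{\alpha-1}(1-x)^{\beta-1}$ & 2 & $\alpha$ & 4 & 6 & $n\beta>p$\\
\hline
$x^{\alpha-1}e^{-\lambda x-\mu x^2}$ & 3 & $\alpha$ & 5 & 8 & none\\
 & & $\lambda$ & 5 & 8 & $(n-1)\alpha>p$\\
 & & $\mu$ & 5 & 8 & $n\alpha>2p$\\
\hline
$x^{\alpha-1}e^{-\lambda x-\mu/x}$ & 3 & $\alpha$, $\lambda$ or $\mu$ & 5 & 8 & none\\
 & & $\alpha^2$ or $\lambda\mu$ & 8 & 14 & none\\
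 & & $\alpha^2+4\lambda\mu$ & 7 & 11 & none\\
\hline
$\exp\big(\sum_{j=1}^4\theta_jx^j/j\big)$ & 4 & $\theta_j$ & 6 & 10 & none\\
 & & any monomial of degree $4$ & 18 & 34 & none\\
 & & $\operatorname{disc}G$ & 13 & 23 & none\\
\hline
\end{tabular}}
\end{center}

\begin{rem}
(a) An endpoint with $q(e)>0$ imposes no condition. Hence the thresholds $k+2$ and $2k+2$ hold on the whole parameter space for any of these families truncated to a compact subinterval of $I$.

(b) The estimators (\ref{closed}) need not take values in $\Theta$, and we make no claim about their efficiency. Their conditional expectations given $S$ are the UMVUEs.

(c) The Chebyshev property is used in both halves of the proof of Theorem \ref{main}. Families without it, such as the von Mises family on the circle, are not covered.
\end{rem}

\begin{thebibliography}{99}\small

\bibitem{AD} Abbey, J.L. and David, H.T. (1970). The construction of uniformly minimum variance unbiased estimators for exponential distributions. {\it Ann.\ Math.\ Statist.} {\bf 41}, 1217--1222.

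\bibitem{BM} Bhagwat, P. and Marchand, \'E. (2025). Unbiased estimation in one-parameter exponential families for the inverse of the natural parameter with extensions. arXiv:2507.15077.

\bibitem{CKC} Cobb, L., Koppstein, P. and Chen, N.H. (1983). Estimation and moment recursion relations for multimodal distributions of the exponential family. {\it J.\ Amer.\ Statist.\ Assoc.} {\bf 78}, 124--130.

\bibitem{EFGPS} Ebner, B., Fischer, A., Gaunt, R.E., Picker, B. and Swan, Y. (2023). Stein's method of moments. arXiv:2305.19031.

\bibitem{El} Eldar, Y.C. (2009). Generalized SURE for exponential families: applications to regularization. {\it IEEE Trans.\ Signal Process.} {\bf 57}, 471--481.

\bibitem{Go} Gonzalez, T.F. (1985). Clustering to minimize the maximum intercluster distance. {\it Theoret.\ Comput.\ Sci.} {\bf 38}, 293--306.

\bibitem{Ha} Halmos, P.R. (1946). The theory of unbiased estimation. {\it Ann.\ Math.\ Statist.} {\bf 17}, 34--43.

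\bibitem{Hu} Hudson, H.M. (1978). A natural identity for exponential families with applications in multiparameter estimation. {\it Ann.\ Statist.} {\bf 6}, 473--484.

\bibitem{KS} Karlin, S. and Studden, W.J. (1966). {\it Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, New York.

\bibitem{Ma} Malliavin, P. (1978). Stochastic calculus of variation and hypoelliptic operators. In {\it Proc.\ Internat.\ Symp.\ Stochastic Differential Equations (Kyoto, 1976)}, 195--263. Wiley, New York.

\bibitem{Pa} Papadatos, N. (2022). On point estimators for Gamma and Beta distributions. arXiv preprint, May 2022.

\bibitem{St} Stein, E.M. (1970). {\it Singular Integrals and Differentiability Properties of Functions}. Princeton University Press.

\bibitem{VN} Voinov, V.G. and Nikulin, M.S. (1993). {\it Unbiased Estimators and Their Applications, Vol.\ 1: Univariate Case}. Kluwer, Dordrecht.

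\bibitem{Vo} Vo\v{r}\'{\i}\v{s}ek, J. (2018). Estimation and bimodality testing in the cusp model. {\it Kybernetika} {\bf 54}, 798--814.

\bibitem{WMI} Washio, Y., Morimoto, H. and Ikeda, N. (1956). Unbiased estimation based on sufficient statistics. {\it Bull.\ Math.\ Statist.} {\bf 6}, 69--93.

\end{thebibliography}

\end{document}
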